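\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}

\title{A short proof of the refined normal approximations\\ for the Student distribution, with two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Ouimet2022} stated normal approximations of orders $0$ to $3$ for the survival function of the Student $t_\nu$ distribution. We give a short, self-contained proof based on Hill's normalizing transformation, with no local limit theorem and no Stirling series. Orders $0$ and $2$ are obtained as originally stated. Orders $1$ and $3$ are false as originally stated. We prove them after switching off the correction terms beyond $\sqrt{\nu}$ standard deviations and changing the sign of the third term. The leading error constants at orders $0$, $1$ and $2$ are shown to be exact.
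\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\nu>2$. The Student $t_\nu$ distribution has density and survival function
\[
f_\nu(x)=\frac{\Gamma(\frac{\nu+1}{2})}{\sqrt{\nu\pi}\,\Gamma(\frac{\nu}{2})}\Big(1+\frac{x^2}{\nu}\Big)^{-\frac{\nu+1}{2}},
\qquad
S_\nu(a)=\int_a^\infty f_\nu(x)\,\rd x .
\]
It is centered and has variance $\nu/(\nu-2)$, so the standardized value of $x$ is $\delta_x:=x\sqrt{1-2/\nu}$. We write $\phi$ and $\Psi$ for the standard normal density and survival function.

Our first goal (Theorem~\ref{thm:main}) is a simple proof of the main result, Theorem~1, of \citet{Ouimet2022}. That result approximates $S_\nu(a)$ by $\Psi(\delta_{a-c})$, where $c$ is a sum of up to three polynomial correction terms, and bounds the maximal errors. The original proof uses Stirling's series to expand the density, with polynomial coefficients of degree up to $12$. It then integrates using six truncated Gaussian moments and solves a nonlinear triangular system for the corrections. We instead change variables so that the density is a Gaussian density times an \emph{even} function of $1/(\nu-\frac12)$. One correction term then gives an error $\OO(\nu^{-4})$ on the whole line (Lemma~\ref{lem:Hill}), and all four approximations are read off from a single Taylor polynomial. The gamma factor in $f_\nu$ is never evaluated.

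Our second goal (Proposition~\ref{prop:false}) is to show that the original statement needs two corrections. At orders $1$ and $3$, the polynomial terms eventually reverse the sign of $a-c$, so the maximal error over $\R$ equals $1$. At order $3$, the last term is also printed with the wrong sign. Theorem~\ref{thm:main} makes these two changes and retains all the original rates and leading constants.

Expansions of $S_\nu$ in powers of $1/\nu$ go back to \citet{Fisher1925}. For the uncorrected approximation $\Psi(a)$, \citet{Pinelis2015} found the best bound of the form $C/\nu$ for $\nu\ge4$; see also \citet{Shafiei2015}.

\begin{notation}
We write $A=\OO(B)$ if $|A|\le CB$ for all $\nu\ge\nu_0$, where $C$ and $\nu_0$ are absolute constants. In particular, such a bound is uniform in the other variables over the range under discussion.
\end{notation}

\section{Normal approximations to the Student distribution}\label{sec:results}

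We begin with a non-polynomial approximation that is accurate on all of $\R$.

\begin{lemma}[Hill's normal deviate]\label{lem:Hill}
Let $N:=\nu-\frac12$ and, for $a\in\R$, let
\[
w=w(a):=\operatorname{sgn}(a)\sqrt{N\log(1+a^2/\nu)},
\qquad
z=z(a):=w+\frac{w^3+3w}{48N^2}.
\]
Then $S_\nu(a)=\Psi(z)+\OO(\nu^{-4})$ uniformly for $a\in\R$.
\end{lemma}

This approximation is classical. \citet{Wallace1959} bounded the error of normal deviates based on $\sqrt{\nu\log(1+a^2/\nu)}$. The expression for $z$, including the shift from $\nu$ to $N$, consists of the first two terms of the expansion used by \citet{Hill1970}. \citet{Gil2020} use the unshifted substitution to derive a uniform expansion of the distribution function in powers of $1/\nu$. We prove the lemma in full, so none of these results is assumed. Our contribution is the short passage from the lemma to the next theorem, together with the two corrections.

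\begin{theorem}[Survival function approximations]\label{thm:main}
Let
\begin{align*}
d_1(y)&:=\frac{y}{4}\,(y^2-3),\\
d_2(y)&:=-\frac{y}{96}\,(13y^4-88y^2+195),\\
d_3(y)&:=\frac{y}{384}\,(35y^6-293y^4+1025y^2-1767).
\end{align*}
For $i\in\{0,1,2,3\}$ and $a\in\R$, put
\begin{equation}\label{eq:c}
c_i(a):=
\begin{cases}
0, & \text{if $i$ is odd and } |\delta_a|>\sqrt{\nu},\\[1mm]
\sum_{k=1}^{i}\nu^{-k}d_k(\delta_a), & \text{otherwise},
\end{cases}
\end{equation}
and let $E_i:=\sup_{a\in\R}|S_\nu(a)-\Psi(\delta_{a-c_i(a)})|$. Then, as $\nu\to\infty$,
\[
E_0=\frac{M_0}{\nu}+\OO(\nu^{-2}),\quad
E_1=\frac{M_1}{\nu^2}+\OO(\nu^{-3}),\quad
E_2=\frac{M_2}{\nu^3}+\OO(\nu^{-4}),\quad
E_3=\OO(\nu^{-4}),
\]
where $M_i:=\max_{y\in\R}|d_{i+1}(y)|\,\phi(y)$.
\end{theorem}

The $M_i$ are the constants of \citet{Ouimet2022}, who reports the numerical values $M_0=0.137647\ldots$, $M_1=0.353017\ldots$ and $M_2=0.758112\ldots$. The statement in that paper gives the upper bounds on $E_i$, but omits the first case of \eqref{eq:c} and has $-d_3$ in place of $d_3$. Its proof treats a region contained in $|\delta_a|\le\nu^{1/4}$, which our cutoff does not affect, and regards the remaining values of $a$ as trivial. The next result shows that both changes are needed and that the cutoff has the largest possible order of magnitude.

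\begin{proposition}[Necessity of the corrections]\label{prop:false}
\leavevmode
\begin{enumerate}
\item[(a)] Let $i\in\{1,3\}$ and omit the first case of \eqref{eq:c}. Then $E_i=1$ for every $\nu>2$. Moreover, the absolute error at $\delta_a=3\sqrt{\nu}$ tends to $1$ as $\nu\to\infty$.
\item[(b)] Replace $d_3$ by $-d_3$, with or without the cutoff. Then the absolute error of the order $3$ approximation at $\delta_a=1$ is $\frac{125}{24}\phi(1)\,\nu^{-3}+\OO(\nu^{-4})$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:Hill}]
The map $w$ is an odd increasing bijection of $\R$. For $x>0$, substitute $v=w(x)$ and write $t=v^2/(2N)$. Then
\[
1+x^2/\nu=e^{2t},\qquad x=\sqrt{2\nu}\,e^{t/2}\sqrt{\sinh t},\qquad x\,\rd x=(\nu/N)\,e^{2t}\,v\,\rd v .
\]
Hence, up to factors that depend only on $\nu$,
\[
f_\nu(x)\,\rd x\ \propto\ e^{-(\nu+1)t}\,\frac{e^{2t}\,v\,\rd v}{e^{t/2}\sqrt{\sinh t}}
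=e^{-Nt}\frac{v\,\rd v}{\sqrt{\sinh t}}
\ \propto\ \phi(v)\sqrt{\frac{t}{\sinh t}}\;\rd v .
\]
By symmetry, the first and last expressions are proportional on the whole line.

Let $b:=1/(48N^2)$. For all $t>0$, we have
\[
\sqrt{\frac{t}{\sinh t}}=1-\frac{t^2}{12}+\OO(t^4)=1-bv^4+\OO(b^2v^8).
\]
This is Taylor's formula when $t\le1$, and it holds when $t>1$ because the left side lies in $(0,1)$. The polynomial $P(v):=v^3+3v$ satisfies $-(P\phi)'(v)=(v^4-3)\phi(v)$. Integrating over $v>w(a)$ therefore gives, for some $K$ depending only on $\nu$,
\[
K\,S_\nu(a)=(1-3b)\Psi(w)-bP(w)\phi(w)+\OO(b^2),\qquad a\in\R .
\]
Letting $a\to-\infty$ shows that $K=1-3b+\OO(b^2)$. Since $P\phi$ is bounded, division by $K$ yields
\[
S_\nu(a)=\Psi(w)-bP(w)\phi(w)+\OO(b^2).
\]
On the other hand, $z=w+bP(w)$, so for some $\xi$ between $w$ and $z$,
\[
\Psi(z)=\Psi(w)-bP(w)\phi(w)+\tfrac12 b^2P(w)^2\,\xi\,\phi(\xi).
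\]
Since $P(w)$ has the sign of $w$, we have $|\xi|\ge|w|$ and hence $P(w)^2\le P(\xi)^2$. The last term is thus $\OO(b^2)=\OO(\nu^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $y=\delta_a$ and $z_i=\delta_{a-c_i(a)}$. It suffices to show that, uniformly in $a$,
\begin{equation}\label{eq:goal}
S_\nu(a)-\Psi(z_i)=
\begin{cases}
\nu^{-i-1}d_{i+1}(y)\phi(y)+\OO(\nu^{-i-2}), & i=0,1,2,\\
\OO(\nu^{-4}), & i=3.
\end{cases}
\end{equation}
The left side and the $d_k(y)$ are odd functions of $a$, so we take $a\ge0$. Set
\[
\e=1/\nu,\qquad u=\e y^2,\qquad \rho=\e+u,\qquad s=\sqrt{1-2\e},\qquad p=1-\e/2 .
\]
Then $\nu^{-k}d_k(y)=yD_k$, where
\[
D_1=\frac{u-3\e}{4},\quad
D_2=-\frac{13u^2-88u\e+195\e^2}{96},\quad
D_3=\frac{35u^3-293u^2\e+1025u\e^2-1767\e^3}{384}.
\]
Thus $D_k=\OO(\rho^k)$. In the first case of \eqref{eq:c} we have $z_i=y$, and otherwise
\begin{equation}\label{eq:zi}
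z_i=y\,\{1-s(D_1+\dots+D_i)\}.
\end{equation}

\medskip\noindent
\emph{Step 1: the Taylor polynomial.} Let $y\le\nu^{1/4}$, so that $\rho\le2\nu^{-1/2}$. We claim that the deviate $z$ of Lemma~\ref{lem:Hill} satisfies
\begin{equation}\label{eq:z}
z=y\,\{1-s(D_1+D_2+D_3)+\OO(\rho^4)\}.
\end{equation}
Let
\[
L(t):=\sqrt{\frac{\log(1+t)}{t}}=1-\frac{t}{4}+\frac{13t^2}{96}-\frac{35t^3}{384}+\OO(t^4),\qquad 0\le t\le1 .
\]
Since $a=y/s$ and $N=p/\e$, we have $w=yr$ with $r:=\sqrt{p}\,s^{-1}L(u/s^2)$. Consequently,
\[
z=y\,\{1-s(A-B)\},\qquad
A:=\frac{1-r}{s}=\frac1s-\frac{\sqrt p}{s^2}\,L\Big(\frac{u}{s^2}\Big),\qquad
B:=\frac{\e ur^3+3\e^2r}{48p^2s}.
\]
Start from $\sqrt p=1-\frac14\e-\frac1{32}\e^2-\frac1{128}\e^3+\OO(\e^4)$ and divide repeatedly by $s^2=1-2\e$. This gives
\begin{align*}
\sqrt p\,s^{-2}&=1+\tfrac74\e+\tfrac{111}{32}\e^2+\tfrac{887}{128}\e^3+\OO(\e^4),
&\sqrt p\,s^{-6}&=1+\tfrac{23}{4}\e+\OO(\e^2),\\
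\sqrt p\,s^{-4}&=1+\tfrac{15}{4}\e+\tfrac{351}{32}\e^2+\OO(\e^3),
&\sqrt p\,s^{-8}&=1+\OO(\e).
\end{align*}
Together with $s^{-1}=1+\e+\frac32\e^2+\frac52\e^3+\OO(\e^4)$, these yield
\[
A=\frac{u-3\e}{4}-\frac{13u^2-90u\e+189\e^2}{96}+\frac{35u^3-299u^2\e+1053u\e^2-1701\e^3}{384}+\OO(\rho^4).
\]
In particular, $r=1-D_1+\OO(\rho^2)$. Also $1/(p^2s)=1+2\e+\OO(\e^2)$, so
\begin{align*}
B&=\frac{\e(1+2\e)}{48}\,\{u+3\e-3(u+\e)D_1\}+\OO(\rho^4)\\
&=\frac{2u\e+6\e^2}{96}+\frac{-6u^2\e+28u\e^2+66\e^3}{384}+\OO(\rho^4).
\end{align*}
Subtracting gives $A-B=D_1+D_2+D_3+\OO(\rho^4)$, which is \eqref{eq:z}.

\medskip\noindent
\emph{Step 2: the range $y\le\nu^{1/4}$.} By the mean value theorem, $\Psi(z)-\Psi(z_i)=\phi(\xi)(z_i-z)$ for some $\xi$ between $z$ and $z_i$. By \eqref{eq:zi} and \eqref{eq:z}, $\xi=y\{1+\OO(\rho)\}$. Since $y^2\rho\le2$, it follows that $\phi(\xi)=\phi(y)\{1+\OO(y^2\rho)\}$. The same two equations and $s=1+\OO(\rho)$ give
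\[
z_i-z=y\,\{D_{i+1}+\OO(\rho^{i+2})\}\quad(i\le2),\qquad z_3-z=\OO(y\rho^4).
\]
Hence
\[
\Psi(z)-\Psi(z_i)=
\begin{cases}
y\phi(y)\,\{D_{i+1}+\OO((1+y^2)\rho^{i+2})\}, & i\le2,\\
\OO(y\phi(y)\rho^4), & i=3.
\end{cases}
\]
Now $\rho=(1+y^2)/\nu$, and any polynomial times $\phi$ is bounded. So Lemma~\ref{lem:Hill} gives \eqref{eq:goal}.

\medskip\noindent
\emph{Step 3: the range $y>\nu^{1/4}$.} Here $d_{i+1}(y)\phi(y)=\OO(\nu^{-4})$ for $i\le2$, so it is enough to show that $S_\nu(a)$ and $\Psi(z_i)$ are $\OO(\nu^{-4})$. Define $a_*$ by $\delta_{a_*}=\nu^{1/4}$. By \eqref{eq:z}, $z(a_*)\ge\nu^{1/4}/2$ for large $\nu$. Lemma~\ref{lem:Hill} then gives
\[
S_\nu(a)\le S_\nu(a_*)\le\Psi(\nu^{1/4}/2)+\OO(\nu^{-4})=\OO(\nu^{-4}).
\]
For $\Psi(z_i)$, it suffices to check that $z_i\ge y/2$. We have
\[
D_1\le\frac u4,\qquad D_2\le-\frac{u^2}{32},\qquad D_3\le\frac{35u^3}{384},
\]
where the last two bounds hold because the quadratic forms $10u^2-88u\e+195\e^2$ and $293u^2-1025u\e+1767\e^2$ have negative discriminants. If $u\le1$, every sum $D_1+\dots+D_i$ is at most $\frac14+\frac{35}{384}<\frac12$. If $u>1$, then $z_i=y$ unless $i=2$, and $D_1+D_2\le\frac12-\frac1{32}(u-4)^2\le\frac12$. Since $0<s<1$, we obtain $z_i\ge y/2$ in every case.
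\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
We keep the notation of the previous proof.

(a) Without the cutoff, \eqref{eq:zi} holds for all $y$. For fixed $\nu$ and odd $i$, it is a polynomial in $y$ with negative leading coefficient. As $a\to\infty$, we therefore have $\Psi(z_i)\to1$ and $S_\nu(a)\to0$, so $E_i=1$. Now take $y=3\sqrt\nu$, that is, $u=9$, and let $\nu\to\infty$. Then $D_1\to\frac94>1$ and $D_1+D_2+D_3\to\frac94-\frac{13\cdot81}{96}+\frac{35\cdot729}{384}>1$. Hence $z_i\to-\infty$, while $S_\nu(a)\to0$ by Step~3.

(b) At $y=1$, we have $d_3(1)=-\frac{125}{48}$ and $z_3=1+\OO(\nu^{-1})$. The change of sign replaces $z_3$ by $z_3-\frac{125}{24}s\,\nu^{-3}$. This increases $\Psi(z_3)$ by $\frac{125}{24}\phi(1)\,\nu^{-3}+\OO(\nu^{-4})$, and the claim follows from \eqref{eq:goal}.
\end{proof}

\end{document}
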